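# A sharp set-difference formula for the normal cone to a finite union of convex polyhedra

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 49J52, 90C31, 90C60.

*Key words and phrases.* limiting normal cone, union of polyhedra, difference of convex cones, Aubin property.

**Abstract**

The limiting normal cone to a union of $N$ convex polyhedra in $\mathbb R^n$ is represented as a union of $2^N-1$ set differences of convex cones, given explicitly by the defining inequalities. For fixed $N$ the formula has polynomial size, whereas a representation as a union of convex sets may need exponentially many terms already for $N=2$. An example in dimension $5N$ shows that the number $2^N-1$ cannot be lowered. After taking a closure, the formula holds at the origin for unions of arbitrary closed convex cones, and a localized version covers finite unions of closed convex sets. Finally, constraint mappings with a surjective Jacobian and rational data are considered. Their Aubin property is decidable in polynomial time for fixed $N$ and at most two parameters. The same question is coNP-complete for $N=2$ and three parameters.

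# 1 Introduction

Optimality conditions and stability criteria for nonconvex constraints are commonly expressed through the limiting normal cone of Mordukhovich, see [10], [11]. To use them, one needs a description of this cone in terms of the problem data. A basic case is that of a finite union of convex polyhedra, which occurs in variational inequalities [4] and in disjunctive programming [5], [9].

An exact formula for such unions is due to Henrion and Outrata [7, Theorem 6.1]. If the $N$ components are described by $n_1,\dots,n_N$ inequalities, it examines

$$\prod_{i=1}^N(2^{n_i}+n_i)-\prod_{i=1}^N n_i$$

combinations of index sets, each of which may contribute a convex cone. For $N=2$, a refinement under additional assumptions is given in [7, Theorem 5.2]. Adam, Červinka and Pištěk [1] later organized the calculation by means of normally admissible stratifications. In all these results the normal cone appears as a union of convex cones. Any description of that kind is exponentially long in the worst case, even for two components (Example 3.3).

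Our purpose is to remove the enumeration of active constraints by allowing set differences. For polyhedral cones $\Lambda_1,\dots,\Lambda_N$ with union $\Lambda$, we prove without any qualification condition that

$$N_\Lambda(0)=\bigcup_{\varnothing\ne\mathbb I\subseteq\{1,\dots,N\}}(K_{\mathbb I}\setminus D_{\mathbb I}).$$

Here $K_{\mathbb I}$ is an intersection of polar cones and $D_{\mathbb I}$ is an explicit convex cone. Altogether, the $D_{\mathbb I}$ are described by at most $\sum_i\prod_{j\ne i}(1+n_j)$ linear systems. For fixed $N$, the formula therefore has polynomial size and yields a polynomial membership test, with the dimension being part of the input. We also show that no representation by fewer than $2^N-1$ differences of convex sets is possible in general. Up to a closure, the formula does not require the cones to be polyhedral.

Some ingredients are known. The distinction of active components and the choice of one violated inequality for each inactive component come from [7]. The two lemmas in Section 2 are variants of results on efficient points by Isermann [8] and by Arrow, Barankin and Blackwell [2]. The complexity of the related Fréchet and Clarke stationarity tests for piecewise affine functions is studied in [14] and, with the dimension as parameter, in [15].

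Section 2 fixes the notation and proves the two lemmas. Section 3 explains the idea for two polyhedral cones. The general formula is derived in Section 4, and the optimality of its number of terms is proved in Section 5. Section 6 contains the membership test. In Section 7 we apply the results to the Aubin property of constraint mappings.

# 2 Preliminaries

Let $\Omega\subseteq\mathbb R^n$ be closed and $\bar x\in\Omega$. The *Fréchet normal cone* $\hat N_\Omega(\bar x)$ consists of all $v$ with $\langle v,x-\bar x\rangle\le o(\|x-\bar x\|)$ for $x\in\Omega$. The *limiting normal cone* $N_\Omega(\bar x)$ consists of all limits of sequences $v_k\in\hat N_\Omega(x_k)$ with $\Omega\ni x_k\to\bar x$. We write $\Omega^*$ for the negative polar cone, 'con' for the convex conic hull and $e^l$ for the unit vectors. A convex cone need not be closed or contain the origin.

Let $P$ be a finite union of convex polyhedra and $\bar x\in P$. Then $N_P(\bar x)=N_\Lambda(0)$, where $\Lambda$ is the union of the tangent cones at $\bar x$ to the components containing $\bar x$ [7, Section 2]. We therefore consider

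$$\Lambda=\bigcup_{i=1}^N\Lambda_i,\qquad \Lambda_i=\{x\in\mathbb R^n\mid\langle c,x\rangle\le0\ \ \forall c\in C_i\},\tag{1}$$

with nonempty sets $C_i\subseteq\mathbb R^n$. Every nonempty closed convex cone has such a description. We speak of the *polyhedral case* if all $C_i$ are finite, and then put $n_i:=|C_i|$.

For $x\in\Lambda$, let $\mathbb I(x):=\{i\mid x\in\Lambda_i\}$. The Fréchet normal cone to $\Lambda$ is the intersection of those to the active components, so

$$\hat N_\Lambda(x)=\{x\}^\perp\cap\bigcap_{i\in\mathbb I(x)}\Lambda_i^*.\tag{2}$$

This cone is unchanged if $x$ is multiplied by a positive number. Consequently,

$$N_\Lambda(0)=\operatorname{cl}\bigcup_{x\in\Lambda}\hat N_\Lambda(x).\tag{3}$$

In the polyhedral case, (2) depends only on the signs of the finitely many numbers $\langle c,x\rangle$, and the closure in (3) can be omitted.

With a finite set $M\subseteq\mathbb R^n$ we associate the convex cones

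$$\operatorname{con}^+M:=\Big\{\sum_{d\in M}\mu_dd\ \Big|\ \mu\ge0,\ \sum_{d\in M}\mu_d>0\Big\},\qquad O(M):=\{x\mid\langle d,x\rangle>0\ \ \forall d\in M\}.$$

In particular, $\operatorname{con}^+\varnothing=\varnothing$ and $O(\varnothing)=\mathbb R^n$. We use $A-B:=\{a-b\mid a\in A,\ b\in B\}$, while $A\setminus B$ is the set difference.

**Lemma 2.1** *Let $K$ be a nonempty closed convex cone, $v\in K^*$ and $M$ finite. If $\langle v,x\rangle=0$ for some $x\in K\cap O(M)$, then*

$$v\notin K^*-\operatorname{con}^+M.\tag{4}$$

*The converse holds if $K$ is polyhedral.*

**Proof.** For $M=\varnothing$ both conditions hold, the first with $x=0$. Let $M\ne\varnothing$. If $x$ exists, then $\langle v+u,x\rangle>0$ for every $u\in\operatorname{con}^+M$. Hence $v+u\notin K^*$, which is (4).

Now let $K$ be polyhedral and suppose that no such $x$ exists. Since $v\in K^*$, the system

$$x\in K,\qquad\langle v,x\rangle\ge0,\qquad\langle d,x\rangle>0\quad(d\in M)$$

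is unsolvable. Motzkin's Theorem provides $\alpha\ge0$ and $u\in\operatorname{con}^+M$ with $\alpha v+u\in K^*$. Adding $v$ and dividing by $1+\alpha$, we get $v+u/(1+\alpha)\in K^*$. Thus (4) fails. ■

Without polyhedrality, an approximate converse is available. We need it in a form that produces normals to a possibly nonconvex set containing $K$.

**Lemma 2.2** *Let $\Omega$ be a closed cone, $K\subseteq\Omega$ a nonempty closed convex cone and $M$ finite. If $v\in\Omega^*$ satisfies (4), then*

$$v\in\operatorname{cl}\bigcup_{z\in\Omega\cap O(M)}\hat N_\Omega(z).$$

**Proof.** For $M=\varnothing$, take $z=0$. Otherwise fix $t>0$. By (4), the compact convex set $v+t\operatorname{conv}M$ does not meet $K^*$. Strict separation yields $x\in K^{**}=K$ with

$$\langle v+td,x\rangle>0\qquad(d\in M).$$

As $\langle v,x\rangle\le0$, all $\langle d,x\rangle$ are positive. Scale $x$ so that the smallest of them equals $1$. Then $-\langle v,x\rangle<t$.

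Put $\rho:=\max_{d\in M}\|d\|>0$, and let $z$ maximize $\langle v,\cdot\rangle-t\rho^2\|\cdot-x\|^2$ over $\Omega$. Comparison with $x$ gives

$$t\rho^2\|z-x\|^2\le\langle v,z\rangle-\langle v,x\rangle<t.$$

Hence $\|z-x\|<1/\rho$, and so $z\in O(M)$. The first-order optimality condition reads

$$v-2t\rho^2(z-x)\in\hat N_\Omega(z).$$

This vector has distance less than $2t\rho$ from $v$, and $t$ was arbitrary. ■

# 3 The Case of Two Polyhedral Cones

Let $N=2$, $C_1=\{c_1,\dots,c_p\}$ and $C_2=\{d_1,\dots,d_q\}$. By (2), the points of $\Lambda_1\cap\Lambda_2$ together contribute $\hat N_\Lambda(0)=\Lambda_1^*\cap\Lambda_2^*$ to the normal cone. Moreover,

$$\Lambda_1\setminus\Lambda_2=\bigcup_{j=1}^q\big(\Lambda_1\cap O(\{d_j\})\big).$$

Lemma 2.1 describes the contribution of each of these $q$ sets without reference to the faces of $\Lambda_1$. With $\mathbb R_{++}:=(0,\infty)$, we arrive at the following formula.

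**Theorem 3.1** *For the union of two polyhedral cones,*

$$N_\Lambda(0)=[\Lambda_1^*\cap\Lambda_2^*]\ \cup\ \Big[\Lambda_1^*\setminus\bigcap_{j=1}^q(\Lambda_1^*-\mathbb R_{++}d_j)\Big]\ \cup\ \Big[\Lambda_2^*\setminus\bigcap_{i=1}^p(\Lambda_2^*-\mathbb R_{++}c_i)\Big].$$

**Proof.** By (2) and Lemma 2.1, the union of the cones $\hat N_\Lambda(x)$ over $x\in\Lambda_1\cap O(\{d_j\})$ is $\Lambda_1^*\setminus(\Lambda_1^*-\mathbb R_{++}d_j)$. Take the union over $j$, argue in the same way for $\Lambda_2\setminus\Lambda_1$, and use (3) without the closure. ■

Thus $p+q$ linear systems replace the $q2^p+p2^q$ tests of [7, Theorem 4.4].

**Example 3.2** *As in [7, Example 4.5], let $c_1=(0,1)$, $c_2=(-1,1)$, $d_1=(-1,0)$ and $d_2=(-1,-1)$. The direction $d_j$ leads out of $\Lambda_1^*=\operatorname{con}\{c_1,c_2\}$ immediately just at the points of $\mathbb R_+c_2$. So the second bracket equals $\mathbb R_+c_2$. Likewise, the third equals $\mathbb R_+d_1$, and the first is $\{0\}$.*

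The next example shows that a short formula cannot consist of convex terms only.

**Example 3.3** *In $\mathbb R^m\times\mathbb R$, consider the cones*

$$\Lambda_1=\{(x,t)\mid -t\le x_l\le t\ \ (l=1,\dots,m)\},\qquad\Lambda_2=\{(x,t)\mid t\le0\},$$

*given by $2m+1$ inequalities. We have $\Lambda_1^*=\{(w,\tau)\mid\|w\|_1+\tau\le0\}$. The second bracket in Theorem 3.1 is $\{(w,\tau)\mid\|w\|_1+\tau=0\}$, and the other two lie in $\mathbb R_+(0,1)$. Hence $N_\Lambda(0)$ contains all points $(\sigma,-m)$ with $\sigma\in\{-1,1\}^m$, but no midpoint of two distinct ones. It is therefore not a union of fewer than $2^m$ convex sets.*

# 4 The Case of $N$ Convex Cones

We return to (1) with arbitrary sets $C_i$. From now on, $\mathbb I$ ranges over the nonempty subsets of $\{1,\dots,N\}$. Let

$$\mathcal M_{\mathbb I}:=\big\{\{d_j\mid j\notin\mathbb I\}\ \big|\ d_j\in C_j\ \ (j\notin\mathbb I)\big\}$$

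be the family of selections of one inequality for each component outside $\mathbb I$. For $\mathbb I=\{1,\dots,N\}$, its only member is the empty set.

To allow for a later localization, we carry along a finite set $E\subseteq\mathbb R^n$ and define

$$K_{\mathbb I}:=\bigcap_{i\in\mathbb I}\Lambda_i^*,\qquad D_{\mathbb I}(E):=\bigcap_{i\in\mathbb I}\ \bigcap_{M\in\mathcal M_{\mathbb I}}\big(\Lambda_i^*-\operatorname{con}^+(M\cup E)\big),\qquad D_{\mathbb I}:=D_{\mathbb I}(\varnothing).\tag{5}$$

All these sets are convex cones, and $D_{\{1,\dots,N\}}$ is empty.

**Proposition 4.1** *One has*

$$\bigcup_{x\in\Lambda\cap O(E)}\hat N_\Lambda(x)\ \subseteq\ \bigcup_{\mathbb I}\big(K_{\mathbb I}\setminus D_{\mathbb I}(E)\big)\ \subseteq\ \operatorname{cl}\bigcup_{x\in\Lambda\cap O(E)}\hat N_\Lambda(x).$$

*In the polyhedral case, the first inclusion is an equality.*

**Proof.** Let $v\in\hat N_\Lambda(x)$ with $x\in\Lambda\cap O(E)$, and put $\mathbb I:=\mathbb I(x)$. By (2), $v\in K_{\mathbb I}$ and $\langle v,x\rangle=0$. For $j\notin\mathbb I$, choose $d_j\in C_j$ with $\langle d_j,x\rangle>0$. This gives $M\in\mathcal M_{\mathbb I}$ with $x\in O(M\cup E)$. Lemma 2.1, applied to any $\Lambda_i$ with $i\in\mathbb I$, shows that $v\notin D_{\mathbb I}(E)$.

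Next, let $v\in K_{\mathbb I}\setminus D_{\mathbb I}(E)$. Then

$$v\notin\Lambda_i^*-\operatorname{con}^+(M\cup E)$$

for some $i\in\mathbb I$ and $M\in\mathcal M_{\mathbb I}$. Put $\Omega:=\bigcup_{l\in\mathbb I}\Lambda_l$, so that $v\in\Omega^*$. The open set $O(M\cup E)$ lies in $O(E)$ and meets no $\Lambda_j$ with $j\notin\mathbb I$. Hence $\hat N_\Omega(z)=\hat N_\Lambda(z)$ for $z\in\Omega\cap O(M\cup E)$. Lemma 2.2 with $K=\Lambda_i$ gives the second inclusion.

In the polyhedral case, Lemma 2.1 provides $x\in\Lambda_i\cap O(M\cup E)$ with $\langle v,x\rangle=0$. Since $\mathbb I(x)\subseteq\mathbb I$, formula (2) gives $v\in\hat N_\Lambda(x)$. ■

The choice $E=\varnothing$ leads to our main formula.

**Theorem 4.2** *For a union (1) of $N$ closed convex cones,*

$$N_\Lambda(0)=\operatorname{cl}\bigcup_{\varnothing\ne\mathbb I\subseteq\{1,\dots,N\}}(K_{\mathbb I}\setminus D_{\mathbb I}).\tag{6}$$

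*In the polyhedral case the closure can be omitted, so that $N_\Lambda(0)$ is a union of $2^N-1$ differences of convex cones. In that case, the cones $D_{\mathbb I}$ involve altogether at most*

$$\sum_{i=1}^N\prod_{j\ne i}(1+n_j)$$

*sets $\Lambda_i^*-\operatorname{con}^+M$. Each of them consists of those $v$ for which the linear system*

$$v+\sum_{d\in M}\mu_dd=\sum_{c\in C_i}\lambda_cc,\qquad\lambda\ge0,\quad\mu\ge0,\quad\sum_{d\in M}\mu_d>0\tag{7}$$

*is solvable.*

**Proof.** Both representations follow from Proposition 4.1 and (3). For finite $C_i$ we have $\Lambda_i^*=\operatorname{con}C_i$, which gives (7). Finally,

$$\sum_{\mathbb I}|\mathbb I|\prod_{j\notin\mathbb I}n_j=\sum_{i=1}^N\sum_{\mathbb I\ni i}\prod_{j\notin\mathbb I}n_j=\sum_{i=1}^N\prod_{j\ne i}(1+n_j).$$

■

The closure in (6) is needed in general.

**Example 4.3** *In $\mathbb R^4$, put*

$$Q:=\{(a,b,0,h)\mid h\ge0,\ (a-h)^2+b^2\le h^2\},\qquad K:=Q+\mathbb R_+(e^3+e^4).$$

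*The convex cone $K$ has a compact base and is therefore closed. Let $\Lambda_1:=K^*$ and $C_2:=\{e^3\}$. For $0<\theta<\pi$, the vector $v_\theta:=(1-\cos\theta,\sin\theta,0,1)$ lies in $K$. The relation $v_\theta+te^3\in K$ with $t>0$ would require*

$$(t-\cos\theta)^2+\sin^2\theta\le(1-t)^2,$$

*that is, $\cos\theta\ge1$. Thus $v_\theta\in K_{\{1\}}\setminus D_{\{1\}}$, and $e^4=\lim_{\theta\downarrow0}v_\theta\in N_\Lambda(0)$. However, $e^4\in D_{\{1\}}$ and $e^4\notin\Lambda_2^*$, so $e^4$ belongs to none of the three differences.*

The set $E$ permits us to leave the conic setting. Let $P=\bigcup_{i=1}^NP_i$ with closed convex sets

$$P_i=\{x\in\mathbb R^n\mid\langle c,x\rangle\le\gamma\ \ \forall(c,\gamma)\in G_i\}.$$

After translating and discarding inactive components, we may assume that the reference point is $0$ and lies in every $P_i$. In $\mathbb R^{n+1}$, form the cones (1) and (5) from

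$$C_i:=\{(c,-\gamma)\mid(c,\gamma)\in G_i\}\cup\{(0,-1)\},\qquad E_\varepsilon:=\{(\pm e^l,\varepsilon)\mid l=1,\dots,n\}.$$

**Corollary 4.4** *With this notation,*

$$N_P(0)=\bigcap_{\varepsilon>0}\Big\{v\ \Big|\ (v,0)\in\operatorname{cl}\bigcup_{\mathbb I}\big(K_{\mathbb I}\setminus D_{\mathbb I}(E_\varepsilon)\big)\Big\}.$$

**Proof.** On $\{t>0\}$, the diffeomorphism $(x,t)\mapsto(x/t,t)$ maps $\Lambda$ onto $P\times\mathbb R_{++}$. Hence

$$\hat N_\Lambda(ty,t)=\{(v,-\langle v,y\rangle)\mid v\in\hat N_P(y)\}\qquad(y\in P,\ t>0).$$

Moreover, $O(E_\varepsilon)=\{(x,t)\mid\|x\|_\infty<\varepsilon t\}$. By Proposition 4.1, the closure in the assertion equals

$$\operatorname{cl}\{(v,-\langle v,y\rangle)\mid y\in P,\ \|y\|_\infty<\varepsilon,\ v\in\hat N_P(y)\}.$$

This set contains $(v,0)$ for every $\varepsilon>0$ if and only if there are $y_k\to0$ in $P$ and $v_k\to v$ with $v_k\in\hat N_P(y_k)$. ■

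# 5 The Number of Terms

One might hope to merge some terms of (6) by using other convex sets. We show that this is impossible in general, even if these sets are not required to be cones, closed or polyhedral.

Let $N\ge2$ and $r:=2^N-2$. By the product Ramsey theorem [6], there is an integer $q$ with the following property: for every colouring of $\{1,\dots,q\}^N$ by $r$ colours, some product $S_1\times\dots\times S_N$ of three-element sets is monochromatic. Define

$$\begin{aligned}T&:=\{(y,\tau)\in\mathbb R^2\mid\tau\ge2ay-a^2-\tfrac12\ \ (a=1,\dots,q)\},\\ Z&:=\operatorname{con}\{(2a,-1,-a^2-\tfrac12)\mid a=1,\dots,q\}.\end{aligned}$$

Then $w\in T$ if and only if $(w,1)\in Z^*$. If $w\in\operatorname{int}T$, then $\langle(w,1),\zeta\rangle<0$ for all nonzero $\zeta\in Z$.

Write $|\theta|:=\sum_l\theta_l$. For $j=1,\dots,N$, let $\Lambda_j\subseteq\mathbb R^{5N}$ be the polyhedral cone of all $(x,\theta,\zeta)\in\mathbb R^N\times\mathbb R^N\times(\mathbb R^3)^N$ such that

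$$\begin{gathered}\theta\ge0,\qquad0\le x_l\le|\theta|\ \ (l=1,\dots,N),\qquad\sum_lx_l=\sum_ll\,\theta_l,\\ Nx_j\ge|\theta|,\qquad\zeta_j\in Z,\qquad\zeta_l=0\ \ (l\ne j).\end{gathered}\tag{8}$$

We examine an affine section of the normal cone to their union $\Lambda$. For $(\xi,w)\in\mathbb R^N\times(\mathbb R^2)^N$, put

$$v(\xi,w):=\big(0,-\xi,(w_1,1),\dots,(w_N,1)\big),\qquad W:=\{(\xi,w)\mid v(\xi,w)\in N_\Lambda(0)\}.$$

The vectors $w_j$ will be called the *blocks* of $(\xi,w)$.

**Lemma 5.1** *Let $1\le s\le N$, $\xi_1,\dots,\xi_{s-1}>0$ and $\xi_s=\dots=\xi_N=0$. Suppose that no block lies on the boundary of $T$. Then $(\xi,w)\in W$ if and only if at least $s$ blocks lie in $T$.*

**Proof.** Put $v:=v(\xi,w)$. On $\Lambda_j$ we have

$$\langle v,(x,\theta,\zeta)\rangle=-\langle\xi,\theta\rangle+\langle(w_j,1),\zeta_j\rangle.\tag{9}$$

Since $\xi\ge0$ and since $x=\theta=0$ is allowed in (8), $v\in\Lambda_j^*$ is equivalent to $w_j\in T$.

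Suppose that $w_j\in T$ for all $j$ in a set $\mathbb I$ with $s$ elements. The point $(\sum_{j\in\mathbb I}e^j,e^s,0)$ has active set $\mathbb I$ and is orthogonal to $v$. By (2) and (3), $v\in N_\Lambda(0)$.

Conversely, let $v\in N_\Lambda(0)$, so that $v\in\hat N_\Lambda(x,\theta,\zeta)$ at some point of $\Lambda$. For every active $j$ we have $w_j\in\operatorname{int}T$. Both terms on the right of (9) are then nonpositive, and their sum is zero. Hence $\zeta=0$ and $\theta_1=\dots=\theta_{s-1}=0$. The active set is therefore $\{j\mid Nx_j\ge|\theta|\}$. Let $a$ be its cardinality. If $a<s$, then $a<N$ and $\theta\ne0$, and we obtain the contradiction

$$s|\theta|\le\sum_lx_l<a|\theta|+\frac{N-a}{N}|\theta|\le s|\theta|.$$

So at least $s$ blocks lie in $T$. ■

**Theorem 5.2** *For every $N\ge1$, there are $N$ polyhedral cones in $\mathbb R^{5N}$ with union $\Lambda$ such that $N_\Lambda(0)$ is not a union of fewer than $2^N-1$ differences of convex sets.*

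**Proof.** The case $N=1$ is trivial. For $N\ge2$, take the cones (8) and suppose that the assertion fails. Taking preimages under the affine map $v(\cdot,\cdot)$ and adding empty terms if necessary, we get

$$W=\bigcup_{k=1}^r(A_k\setminus B_k)$$

with convex sets $A_k,B_k$. We shall assign a term $k(\mathbb I)$ to each $\mathbb I$ and prove that the assignment is injective. This contradicts $r<2^N-1$.

*Step 1: test points.* Let $a\in\{1,\dots,q\}$, $\Delta\ge1$, $h\ge2$ and $\delta\in\mathbb R^2$ with $\|\delta\|_\infty<1/(8q)$. Then

$$(a,a^2)+\delta\in\operatorname{int}T,\qquad(a,a^2-\Delta)+\delta\notin T,\qquad(0,-h)+\delta\notin T.\tag{10}$$

Indeed, for $\delta=0$ the first point satisfies all inequalities of $T$ with slack at least $1/2$. The second violates the inequality with index $a$, and the third the one with index $1$, by at least $1/2$. Adding $\delta$ changes each slack by at most $3/8$.

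Consider the nested subspaces $V_s:=\{(\xi,w)\mid\xi_s=\dots=\xi_N=0\}$. Fix $\mathbb I$ and put $s:=|\mathbb I|$. For integers $t\ge q^3$ and $a\in\{1,\dots,q\}^N$, define

$$p^{\mathbb I}(t,a):=z^{\mathbb I}+(0,w),\qquad w_j:=\begin{cases}(a_j,a_j^2)&j\in\mathbb I,\\(0,-ta_j)&j\notin\mathbb I.\end{cases}$$

Here $z^{\mathbb I}\in V_s$ has $\xi_1,\dots,\xi_{s-1}>0$ and blocks of maximum norm less than $1/(8q)$. By (10) and Lemma 5.1, all these points belong to $W$.

There are countably many such points, and the boundary of a convex subset of $V_s$ is a null set in $V_s$. We may thus choose $z^{\mathbb I}$ so that

$$p^{\mathbb I}(t,a)\in A_k\ \Longrightarrow\ p^{\mathbb I}(t,a)\in\operatorname{int}_{V_s}(A_k\cap V_s)\qquad\text{for all }t,a,k.\tag{11}$$

*Step 2: the assignment.* For each $t$, colour $a$ by an index $k$ with $p^{\mathbb I}(t,a)\in A_k\setminus B_k$, and select a monochromatic product of triples. One colour $k(\mathbb I)$ and one product $S^{\mathbb I}$ occur together for infinitely many $t$. Call these values of $t$ *admissible* for $\mathbb I$. Let $b^{\mathbb I}\in S^{\mathbb I}$ be the vector of the middle elements of the triples.

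*Step 3: a recession direction.* Suppose that $k(\mathbb I)=k(\mathbb J)=:k$ with $\mathbb I\ne\mathbb J$ and $|\mathbb I|\le|\mathbb J|=:s$. Then $\mathbb J\setminus\mathbb I\ne\varnothing$. Put $A:=\operatorname{int}_{V_s}(A_k\cap V_s)$ and

$$m_j:=\begin{cases}0&j\in\mathbb I,\\b^{\mathbb I}_j&j\notin\mathbb I.\end{cases}$$

Let $g$ be the vector with $\xi=0$ and blocks $(0,-m_j)$. The point $p^{\mathbb I}(t,b^{\mathbb I})$ is a constant vector plus $tg$. It lies in $A_k\cap V_{|\mathbb I|}\subseteq A_k\cap V_s$ for arbitrarily large $t$. Hence $g$ is a recession direction of $\operatorname{cl}(A_k\cap V_s)$. The interior of this closure in $V_s$ is $A$, so

$$A+\mathbb R_+g\subseteq A.\tag{12}$$

*Step 4: the contradiction.* Fix $t$ admissible for $\mathbb J$, and put $b:=b^{\mathbb J}$ and $p:=p^{\mathbb J}(t,b)$. Then $p\notin B_k$. By (11), $A$ contains the convex hull $H$ of the points $p^{\mathbb J}(t,a)$ with $a\in S^{\mathbb J}$.

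In the rest of the proof, blocks are written without the translation by $z^{\mathbb J}$. Let $\{\alpha_j<b_j<\gamma_j\}$ be the triples forming $S^{\mathbb J}$. Apart from its constant $\xi$-part, $H$ is a product with one factor for each block.

- For $j\in\mathbb J$, the factor is a triangle. It contains $(b_j,b_j^2+h)$ for $0\le h\le\Delta_j:=(b_j-\alpha_j)(\gamma_j-b_j)$. For $h=\Delta_j$, this point lies on the chord from $(\alpha_j,\alpha_j^2)$ to $(\gamma_j,\gamma_j^2)$. Note that $1\le\Delta_j\le q^2$.
- For $j\notin\mathbb J$, the factor is a segment containing $(0,-tb_j+h)$ for $0\le h\le t$.

Let $\lambda:=\min\{\Delta_j/m_j\mid j\in\mathbb J\setminus\mathbb I\}$, attained at $j=l$. Then $\lambda m_j\le\Delta_j$ for $j\in\mathbb J$, and $\lambda m_j\le q^3\le t$ for $j\notin\mathbb J$.

Starting from $p$, add $(0,\lambda m_j)$ to each block $j\ne l$. Then replace block $l$ by $(\alpha_l,\alpha_l^2)$ or by $(\gamma_l,\gamma_l^2)$. This gives two points $p^-,p^+\in H$, and (12) yields

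$$u^\pm:=p^\pm+\lambda g\in A_k.$$

The points $u^\pm$ differ from $p$ only in block $l$, where they equal $(\alpha_l,\alpha_l^2-\Delta_l)$ and $(\gamma_l,\gamma_l^2-\Delta_l)$. In particular, $p$ lies on the segment $[u^-,u^+]$.

By (10), each of $u^\pm$ has $s-1$ blocks in $\operatorname{int}T$ and all others outside $T$. Lemma 5.1 gives $u^\pm\notin W$. As $u^\pm\in A_k$, it follows that $u^\pm\in B_k$. Convexity now forces $p\in B_k$, a contradiction. ■

# 6 An Algorithm for Testing Normal Vectors

We now consider the polyhedral case with rational data. For a given vector, only one term of (6) has to be inspected.

**Algorithm 6.1** *Given $C_1,\dots,C_N$ and $v$, decide whether $v\in N_\Lambda(0)$ as follows.*

1. *Determine $\mathbb G:=\{i\mid v\in\operatorname{con}C_i\}$. If $\mathbb G=\varnothing$, answer no.*
2. *For all $i\in\mathbb G$ and $M\in\mathcal M_{\mathbb G}$, solve the linear program*
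$$\max\Big\{\sum_{d\in M}\mu_d\ \Big|\ v+\sum_{d\in M}\mu_dd=\sum_{c\in C_i}\lambda_cc,\ \ \lambda,\mu\ge0,\ \ \sum_{d\in M}\mu_d\le1\Big\}.$$
3. *Answer yes if and only if one of the optimal values is zero.*

**Proposition 6.2** *Algorithm 6.1 is correct and runs in polynomial time for fixed $N$. If $N$ is part of the input, deciding whether $v\in N_\Lambda(0)$ is NP-complete, and it is W[1]-hard with respect to the parameter $N$.*

**Proof.** Suppose that $v\in K_{\mathbb I}$ and $v\notin\Lambda_i^*-\operatorname{con}^+M$, where $i\in\mathbb I$ and $M\in\mathcal M_{\mathbb I}$. Then $\mathbb I\subseteq\mathbb G$, and $M$ contains some $M'\in\mathcal M_{\mathbb G}$. Since $\operatorname{con}^+M'\subseteq\operatorname{con}^+M$, we get $v\notin D_{\mathbb G}$. By Theorem 4.2, therefore, $v\in N_\Lambda(0)$ if and only if $\mathbb G\ne\varnothing$ and $v\notin D_{\mathbb G}$.

For $i\in\mathbb G$, the program in Step 2 is feasible with $\mu=0$. By convexity, its value is positive exactly when (7) is solvable. This proves correctness. At most $N+N(\max_jn_j)^{N-1}$ linear programs are solved, each in polynomial time [12]. For arbitrary $N$, a successful pair $(i,M)$ is a certificate, so the problem is in NP.

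For hardness, consider a graph and an integer $k\ge2$. Introduce variables $t$, $\tau$ and $x_{ju}$, where $j=1,\dots,k$ and $u$ is a vertex. For $j\le k$, define $\Lambda_j$ by the inequalities $x_{ju}\le t$ for all $u$. Define $\Lambda_{k+1}$ by

$$\tau=0,\qquad x_{ju}+x_{lw}\le2t\quad(j\ne l;\ u,w\text{ equal or nonadjacent}).$$

Let $v$ be the unit vector of the coordinate $\tau$. It lies in $\Lambda_{k+1}^*$ and in no other polar cone. By (2) and (3), $v\in N_\Lambda(0)$ if and only if some point of $\Lambda_{k+1}$ lies outside $\Lambda_1,\dots,\Lambda_k$.

For such a point, choose $u_j$ with $x_{ju_j}>t$. These vertices form a clique of size $k$. Conversely, a clique $u_1,\dots,u_k$ gives such a point with $t=1$, $x_{ju_j}=2$ and all other coordinates zero. This is a polynomial reduction with $N=k+1$ from the clique problem, which is NP-hard and W[1]-hard in $k$ [3]. ■

# 7 An Application

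Let $P\subseteq\mathbb R^n$ be a union of $N$ convex polyhedra, and let $f:\mathbb R^k\times\mathbb R^m\to\mathbb R^n$ be continuously differentiable. We study the mapping

$$\Gamma(p):=\{y\in\mathbb R^m\mid f(p,y)\in P\}$$

at a point $(\bar p,\bar y)$ of its graph where $\nabla f(\bar p,\bar y)$ is surjective. Let $\Lambda$ be the tangent cone to $P$ at $f(\bar p,\bar y)$, and put $L:=\ker\nabla_yf(\bar p,\bar y)^T$.

By [7, Proposition 7.1], $\Gamma$ has the Aubin property around $(\bar p,\bar y)$ if and only if $\nabla_pf(\bar p,\bar y)^T$ vanishes on $L\cap N_\Lambda(0)$. By surjectivity, this map is injective on $L$. Hence $\dim L\le k$, and the criterion reads

$$L\cap N_\Lambda(0)=\{0\}.\tag{13}$$

We regard the Jacobian and the finite sets $C_i$ describing $\Lambda$ as rational input. The convexity of the cones $D_{\mathbb I}$ has the following consequence.

**Proposition 7.1** *In this setting, for fixed $N$ and $k\le2$, the Aubin property can be decided in polynomial time.*

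**Proof.** We may assume $L\ne\{0\}$. From a basis of $L$, form at most four segments in $L\setminus\{0\}$ that together meet every ray of $L$. If $\dim L=1$, two single points suffice. Each $\Lambda_i^*$ meets each segment in a closed interval, possibly empty, whose endpoints are found by linear programming. This gives at most $8N$ nonzero vectors.

If (13) fails, one of the segments contains a point of some $K_{\mathbb I}\setminus D_{\mathbb I}$. The intersection of this segment with $K_{\mathbb I}$ is an interval whose endpoints are among our vectors. Since $D_{\mathbb I}$ is convex, it cannot contain both endpoints. Thus (13) fails exactly when one of these vectors belongs to $N_\Lambda(0)$. This is checked by Algorithm 6.1. ■

The bound on $k$ cannot be raised unless P = NP. In the next proof, a truth assignment is encoded by iterating a piecewise linear map, and the iteration is enforced by a weighted objective. Sugishita and Carvalho [13] use this device for bilevel linear programs.

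**Proposition 7.2** *In the same setting, deciding the Aubin property is coNP-complete. This remains true for $N=2$, $k=3$ and linear $f$, with one component being a halfspace.*

**Proof.** Condition (13) fails if and only if $L\cap\hat N_\Lambda(x)\ne\{0\}$ for some $x\in\Lambda$. Only the signs of the numbers $\langle c,x\rangle$ matter, so $x$ can be chosen rational and of polynomial size [12]. Given $x$, the condition is checked by linear programming. Hence the problem is in coNP.

Consider a formula in conjunctive normal form with $\nu\ge1$ variables and $q\ge1$ nonempty clauses. Write a literal as $(l,\sigma)$, where $\sigma=1$ stands for variable $l$ and $\sigma=-1$ for its negation. With $n:=\nu+q+2$, define on $\mathbb R^n$

$$\begin{aligned}\varphi_i(z)&:=z_1-2|z_{i-1}|&&(i=3,\dots,\nu+1),\\ \varphi_{\nu+1+j}(z)&:=\min\{-\sigma z_{l+1}\mid(l,\sigma)\text{ occurs in clause }j\}&&(j=1,\dots,q),\\ \varphi_n(z)&:=\min\{-z_{\nu+1+j}\mid j=1,\dots,q\}.\end{aligned}$$

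Each $\varphi_i$ is a minimum of linear forms in $z_1,\dots,z_{i-1}$. Put

$$\Lambda_1:=\{z\mid z_i\le\varphi_i(z)\ \ (i=3,\dots,n)\},\qquad\Lambda_2:=\{z\mid z_n\le0\},$$

$$w:=\sum_{i=3}^n8^{-i}e^i,\qquad L:=\operatorname{span}\{e^1,e^2,w\}.$$

These data arise at the origin from $P=\Lambda_1\cup\Lambda_2$ and $f(p,y)=Up+Vy$, where the columns of $U$ and $V$ are bases of $L$ and $L^\perp$. They can be constructed in polynomial time. We show that (13) fails exactly when the formula is satisfiable.

Call $z$ *tight* if $z_i=\varphi_i(z)$ for all $i\ge3$. Every pair $(z_1,z_2)$ extends to exactly one tight point. A tight point has $z_n>0$ if and only if every clause contains a literal with $\sigma z_{l+1}>0$. In that case the formula is satisfiable. Conversely, given a satisfying assignment $\sigma\in\{-1,1\}^\nu$, put

$$z_1:=1,\qquad z_{\nu+1}:=\sigma_\nu/2,\qquad z_{l+1}:=\sigma_l(1-z_{l+2})/2\quad(l=\nu-1,\dots,1).$$

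Then $0<\sigma_lz_{l+1}<1$ for all $l$, and these values extend to a tight point with $z_n>0$.

Next we claim that, among the points of $\Lambda_1$ with prescribed $(z_1,z_2)$, the tight point $\bar z$ is the unique maximizer of $\langle w,\cdot\rangle$. For such a point $z$ and $i\ge3$, put $s_i:=\varphi_i(z)-z_i\ge0$ and $h_i:=\bar z_i-z_i$. Then

$$|h_i-s_i|=|\varphi_i(\bar z)-\varphi_i(z)|\le2\sum_{3\le l<i}|h_l|.$$

With $S:=\sum_i8^{-i}s_i$ and $R:=\sum_i8^{-i}|h_i-s_i|$, summation gives

$$R\le\tfrac27\sum_l8^{-l}|h_l|\le\tfrac27(S+R).$$

Thus $R\le\frac25S$ and $\langle w,\bar z-z\rangle\ge S-R\ge\frac35S$. Since $S=0$ only for $z=\bar z$, the claim follows.

We have $L\cap\Lambda_2^*=L\cap\mathbb R_+e^n=\{0\}$. By (2) and (3), condition (13) therefore fails if and only if some nonzero $v\in L$ attains its maximum over $\Lambda_1$ at a point with $z_n>0$.

Let $v=\alpha_1e^1+\alpha_2e^2+\mu w$ be such a vector. Since $-e^n\in\Lambda_1$, we have $\mu\ge0$. Since $(z_1,z_2)$ is unrestricted on $\Lambda_1$, the case $\mu=0$ would force $v=0$. So $\mu>0$, every maximizer is tight, and the formula is satisfiable.

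Conversely, let $\bar z$ be tight with $\bar z_n>0$. The maximum of $\langle w,\cdot\rangle$ over the points of $\Lambda_1$ with prescribed $(z_1,z_2)$ is a finite concave function on $\mathbb R^2$. Let $\alpha$ be a supergradient of it at $(\bar z_1,\bar z_2)$. Then the nonzero vector $w-\alpha_1e^1-\alpha_2e^2\in L$ attains its maximum over $\Lambda_1$ at $\bar z$. Hence (13) fails. ■

# References

[1] Adam, L., Červinka, M. and Pištěk, M.: Normally admissible stratifications and calculation of normal cones to a finite union of polyhedral sets, Set-Valued Var. Anal. 24 (2016), 207-229.

[2] Arrow, K.J., Barankin, E.W. and Blackwell, D.: Admissible points of convex sets, in: *Contributions to the Theory of Games II*, Princeton University Press, Princeton, 1953, pp. 87-91.

[3] Cygan, M. et al.: *Parameterized Algorithms*, Springer, Cham, 2015.

[4] Dontchev, A.L. and Rockafellar, R.T.: Characterizations of strong regularity for variational inequalities over polyhedral convex sets, SIAM J. Optim. 6 (1996), 1087-1105.

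[5] Gfrerer, H.: Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints, SIAM J. Optim. 24 (2014), 898-931.

[6] Graham, R.L., Rothschild, B.L. and Spencer, J.H.: *Ramsey Theory*, 2nd ed., Wiley, New York, 1990.

[7] Henrion, R. and Outrata, J.: On calculating the normal cone to a finite union of convex polyhedra, Optimization 57 (2008), 57-78. Statements are cited as in WIAS Preprint No. 1146, Berlin, 2006.

[8] Isermann, H.: Proper efficiency and the linear vector maximum problem, Oper. Res. 22 (1974), 189-191.

[9] Mehlitz, P.: On the linear independence constraint qualification in disjunctive programming, Optimization 69 (2020), 2241-2277.

[10] Mordukhovich, B.S.: *Variational Analysis and Generalized Differentiation I*, Springer, Berlin, 2006.

[11] Rockafellar, R.T. and Wets, R.J.-B.: *Variational Analysis*, Springer, Berlin, 1998.

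[12] Schrijver, A.: *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[13] Sugishita, N. and Carvalho, M.: Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable, arXiv:2510.21126.

[14] Tian, L. and So, A.M.-C.: Testing approximate stationarity concepts for piecewise affine functions, arXiv:2501.03224.

[15] Ye, Y.: Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses, arXiv:2605.10219.
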